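# Sparse PCA via Adaptive Sampling: Nearly Tight Bounds for Every Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse linear encoder replaces the top $k$ principal components of a matrix $A$ by $k$ features, each combining at most $r$ columns. The loadings need not be orthogonal. For every singular value spectrum and all $3\le r\le k<\operatorname{rank}A$, we give an explicit formula for the optimal squared reconstruction error, in the worst case over the singular vectors. The formula is correct to within a factor $O(\log\operatorname{rank}A)$. The upper bound comes from adaptive sampling with a schedule read off from the spectrum. The lower bound holds even for linear circuits of any depth with $kr$ wires. We also show, for every matrix and every $r\ge3$, that the optimal error exceeds that of PCA by at most $O(\|A-A_k\|_*^2/r)$, with a constant independent of $k$.

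## 1 Introduction

Principal components give the best $k$ linear features of a data matrix $A$, but each of them typically involves every column. Column selection is the opposite extreme. Its features are single columns, and its squared error can be $k+1$ times that of PCA [3]. Sparse PCA lies between the two. We use the formulation of Magdon-Ismail and Boutsidis [2].

**Sparse Encoder Problem:** Given $A$ with $n$ columns, find $H\in\mathbb R^{n\times k}$, with at most $r$ nonzeros per column, that makes
$$\operatorname{err}(H)=\min_Y\|A-AHY\|_F^2$$
small. We write $\operatorname{opt}_r(A)$ for the infimum.

Known relative-error guarantees reduce this problem to column selection, and reach the factor $1+\epsilon$ with $r=O(k/\epsilon)$ [2]. They ignore the spectrum. Paul, Magdon-Ismail and Drineas [1] showed that adaptive column sampling benefits from decaying singular values. They asked how a sampling schedule should depend on the spectrum, and what such gains mean for sparse PCA.

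We answer these questions for sparse PCA, for every spectrum and up to one logarithmic factor. The answer differs sharply from the one for column selection. Selecting $k$ columns can lose the factor $k+1$ even when $A-A_k$ has rank one. With three nonzeros per feature, the loss is a constant whenever $A-A_k$ has bounded numerical rank, however large $k$ is.

### 1.1 Notation

The real matrix $A$ has rank $\rho>k$, singular values $\sigma_1\ge\dots\ge\sigma_\rho>0$, right singular vectors $v_i$, and best rank-$k$ approximation $A_k$. Set $\sigma_i=0$ for $i>\rho$, and
$$\lambda_i=\sigma_i^2,\qquad \mu_j=\lambda_{k+j},\qquad \tau_s=\sum_{i>s}\lambda_i,\qquad h=\frac{k}{\lambda_1^{-1}+\dots+\lambda_k^{-1}}.$$
Thus $\tau_k$ is the error of PCA. For $1\le s<\rho$, let $\gamma_s>0$ be the ridge parameter with effective dimension $s$:
$$\sum_i\frac{\lambda_i}{\lambda_i+\gamma_s}=s.$$
For $s\ge\rho$ put $\gamma_s=0$.

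We write $\lambda_J=\prod_{i\in J}\lambda_i$ and $e_s=\sum_{|J|=s}\lambda_J$. The spectral and nuclear norms are $\|\cdot\|$ and $\|\cdot\|_*$. The letters $c,C$ denote positive absolute constants that may change from line to line.

The columns of an encoder $H$ are its *features*. The *surplus* of $H$ is the number of its nonzeros, not counting the first one in each feature.

### 1.2 Our Contribution: Adaptive Sampling with Protected Directions

Algorithm 1 chooses one feature per round. Each round removes one dimension of the top singular space from the residual, and slightly inflates the other directions. One extra nonzero in the feature *protects* one direction from this inflation. The schedule specifies the round $\beta_j$ from which direction $j$ is protected.

> **Algorithm 1.**
> **Input:** $A$; integers $1\le t\le k$; an integer schedule $k\ge\beta_1\ge\dots\ge\beta_q\ge t$.
> **Output:** $k$ features.
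>
> 1. Let $E$ have rows $\sigma_iv_i^T$. Call the first $k$ rows the *head* rows, and row $k+j$ *tail row* $j$. Let $P$ be the orthogonal projector onto the span of the head rows.
> 2. For $s=k,k-1,\dots,t+1$:
>    - Sample a sparse feature $f$ orthogonal to the current tail rows $j\le q$ with $\beta_j\ge s$ (Lemma 2).
>    - Put $y=Pf/\|Pf\|^2$. Update $E\gets E-(Ef)y^T$ and $P\gets P-(Pf)y^T$.
> 3. Choose the last $t$ features in one batch (Lemma 3).

Direction $j$ costs at most $\beta_j$ nonzeros in step 2 and contributes expected error at most $k\mu_j/\beta_j$. This suggests the schedule $\beta_j\propto\sigma_{k+j}$. After a suitable first stage of column selection, this schedule turns out to be nearly optimal among all methods.

**Definition 1 (Spectral cost).** For an integer $1\le t\le k$, let
$$W_t=\min_{0\le j\le t}\Big\{\,jh+\frac{k}{t^2}\big(\sigma_{k+j+1}+\dots+\sigma_{k+t}\big)^2\Big\},\qquad \Psi_t=\tau_k+k\gamma_{k+t}+W_t .$$

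A *linear circuit* is an acyclic directed graph with $n$ inputs, $k$ outputs and a real weight on each wire. It computes the encoder whose entry $H_{ij}$ is the sum, over paths from input $i$ to output $j$, of the product of the weights. An encoder with $r$ nonzeros per feature is a circuit of depth one with at most $kr$ wires.

**Theorem 1.** *Fix $\sigma_1\ge\dots\ge\sigma_\rho>0$ and integers $3\le r\le k<\rho$. Let $t=\lceil\sqrt{kr}\,\rceil$.*

*(a) Every matrix $A$ with these nonzero singular values satisfies $\operatorname{opt}_r(A)\le C\,\Psi_t$.*

*(b) There is a $\rho\times\rho$ matrix with these singular values on which every encoder computed by a linear circuit with at most $kr$ wires has*
$$\operatorname{err}(H)\ge \frac{c\,\Psi_t}{\ln\rho}.$$

**Theorem 2.** *For every $A$, every $1\le k<\rho$ and every $r\ge3$,*
$$\operatorname{opt}_r(A)\le\|A-A_k\|_F^2+\frac Cr\,\big\|A-A_{k+\lfloor r/200\rfloor}\big\|_*^2 .$$

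**Comments.**

1. The term $k\gamma_{k+t}$ corresponds to volume sampling with $k+\sqrt{kr}$ columns; see (1) and (2) below. The term $W_t$ accounts for the first $t$ discarded directions. Each is either protected or paid for at the flat price $h$.

2. By Theorem 2, relative error $1+\epsilon$ needs only $r=O(1+\nu/\epsilon)$, where $\nu=\|A-A_k\|_*^2/\|A-A_k\|_F^2$. This replaces $k$, in the bound $O(k/\epsilon)$ of [2], by the numerical rank of what PCA discards.

3. As an example, fix $\alpha$, let $\sigma_{k+j}=j^{-\alpha}$ for $j\le 2k$, let $\rho=3k$, and let $\sigma_k\to\infty$. The errors relative to PCA are as follows.

| Decay | Volume sampling of $k$ columns | Order of $\Psi_t/\tau_k$ |
|---|---|---|
| $0\le\alpha<1/2$ | $k+1$ | $\sqrt{k/r}$ |
| $1/2<\alpha<1$ | $k+1$ | $1+k^{1-\alpha}/r^{\alpha}$ |
| $\alpha>1$ | $k+1$ | $1$ |

4. Part (b) covers deep sparse linear networks and butterfly factorizations. For no spectrum does depth improve the worst-case error by more than a factor $O(\log\rho)$.

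5. The construction first produces an encoder with at most $k+kr/10$ nonzeros in total. Given the SVD, this part is a randomized algorithm with polynomially many arithmetic operations and constant success probability. Lemma 4 then spreads the nonzeros evenly over the features. That last step can make $H$ ill conditioned, and it can be omitted if only total sparsity matters.

### 1.3 Related Work

The closest work is [2], which obtains expected error at most $(1+5k/(r-5k))\tau_k$ for $r>5k$ and proves a worst-case lower bound on the sparsity. Its reduction supports all features on the same $r$ columns, so it does not reach the range $r<k$. The spectrum-dependent guarantees of [10] concern a different benchmark, the best single sparse component.

Adaptive sampling originates in [3, 4]. Near-optimal bounds for column selection appear in [5, 6], and bounds that use the spectrum in [1, 7, 9]. The parameter $\gamma_s$ describes the typical error of a Gaussian sketch [8]. Our lower bound requires its far lower tail instead.

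With no protected rows, a round of Algorithm 1 is the adaptive randomized pivoting step of Cortinovis and Kressner [11], which builds on Osinsky [12]. It is also the standard step for sampling a determinantal process [13]. Lemma 2 extends the one-step estimate of [11]. The final batch uses the sparsification lemma of [5]. Lemma 4 is a degeneration of the kind used for border rank [14], and Lemma 6 uses the tensor-power rank argument found, for example, in [15].

## 2 Proofs of Theorem 1(a) and Theorem 2

### 2.1 Spectral estimates

Put $\phi_s=e_{s+1}/e_s$. Volume sampling draws a set $B$ of $s$ columns with probability proportional to $\det(A_B^TA_B)$. By [3, 6],
$$\mathbb E\|A-A_BA_B^+A\|_F^2=(s+1)\phi_s\le(s+1)\tau_s. \tag{1}$$

If a sum of independent Bernoulli variables has an integer mean, then that mean is a mode [16]. Take the success probabilities $\lambda_i/(\lambda_i+\gamma_s)$. The sum equals $i$ with probability proportional to $e_i\gamma_s^{-i}$, so
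$$\phi_s\le\gamma_s\le\phi_{s-1}\qquad(1\le s<\rho). \tag{2}$$

The effective dimension at $\gamma>0$ equals $k-a(\gamma)+b(\gamma)$, where
$$a(\gamma)=\sum_{i\le k}\frac{\gamma}{\lambda_i+\gamma},\qquad b(\gamma)=\sum_{j\ge1}\frac{\mu_j}{\mu_j+\gamma}.$$
We use two facts:
$$\gamma\le\lambda_k\ \Rightarrow\ a(\gamma)\ge\frac{k\gamma}{2h},\qquad\qquad b(\gamma)\le3a(\gamma)\ \Rightarrow\ \gamma_k\le3\gamma. \tag{3}$$
The first is immediate. For the second, $\lambda_i\ge\mu_j$ for $i\le k$ gives $a(3\gamma)b(\gamma)\ge3a(\gamma)b(3\gamma)$ term by term. Hence $a(3\gamma)\ge b(3\gamma)$.

**Lemma 1.** *For integers $1\le t\le M\le k$, put*
$$X=\sum_{t/2<j\le M}\min\{h,\,k\mu_j/M\},\qquad g=\gamma_{k+M}+2X/k .$$
*Then:*

*(i) $\gamma_k\le3g$ or $\tau_{k+M}\le3Mg$;*

*(ii) $\gamma_{k+t}\le8Mg/t$;*

*(iii) $X\le16(M/t)W_t$;*

*(iv) $\Psi_t\le C(M/t)^4\Psi_M$.*

*Proof.* If $g=0$, then $\mu_j=0$ for $j>t/2$, and (i) and (ii) are trivial. Otherwise $b(g)\le a(g)+M$, because $g\ge\gamma_{k+M}$. If $a(g)\ge M/2$, then (3) gives $\gamma_{k+t}\le\gamma_k\le3g$, which proves both claims.

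Suppose then that $a(g)<M/2$, so that $b(g)\le3M/2$. Call an index $j\in(t/2,M]$ *large* if $\mu_j\ge Mh/k$. Let $p$ be the number of large indices, so $ph\le X$.

We claim that $p\le a(g)$. If $p>0$, then $g_0=\min\{g,Mh/k\}\le\lambda_k$, and (3) gives
$$M/2>a(g)\ge kg_0/(2h).$$
This forces $g_0=g$, and therefore $a(g)\ge X/h\ge p$.

The interval $(t/2,M]$ contains at least $M/2>p$ integers, so $M$ is not large. It follows that $X\ge k\mu_M/2$, and so $\mu_M\le g$. Thus
$$\tau_{k+M}\le(\mu_M+g)\,b(g)\le3Mg,$$
which is (i). For $\gamma=8Mg/t$ we get
$$b(\gamma)\le \frac t2+p+\frac{MX/k+3Mg}{\gamma}\le t+a(\gamma),$$
which is (ii).

For (iii), let $u=\lfloor t/2\rfloor+1$. Then $X\le(M/t)\min\{th,k\mu_u\}$. In the definition of $W_t$, a choice $j\ge t/4$ costs at least $th/4$, and a choice $j<t/4$ costs at least $k\mu_u/16$.

Finally, $W_t\le(M/t)^2W_M$ directly from the definition. Together with (ii) and (iii), this gives (iv). ∎

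### 2.2 Analysis of Algorithm 1

The error depends on $A$ only through $A^TA$, so we may assume that $A$ has rows $\sigma_iv_i^T$. The algorithm maintains three invariants:

- The head rows of $E$ lie in the range of $P$.
- The tail rows of $E$ are orthogonal to that range.
- The columns of $A-E$ lie in the span of the vectors $Af$, over the features $f$ chosen so far.

The last invariant is preserved because $Ef=Af-(A-E)f$. The next lemma covers the other two.

**Lemma 2 (One round).** *Suppose that $P$ has rank $s\ge1$ and that $m$ tail rows are protected. There is a random $f$, with at most $m+1$ nonzeros and $Pf\ne0$, for which the update has the following effects. It preserves the invariants and lowers the rank of $P$ by one. It lengthens no head row and leaves the protected rows unchanged. It replaces every other tail row $z$ by a row $z'$ with*
$$\mathbb E\|z'\|^2\le(1+1/s)\|z\|^2 .$$

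*Proof.* Let the rows of $F$ be an orthonormal basis for the span of the protected rows. Let $m'\le m$ be their number, and put $\Pi=I-F^TF$.

For a set $S$ of $m'+1$ coordinates, the minor of $[F;x^T]$ on the columns $S$ is a linear function $f_S^Tx$. The vector $f_S$ is supported on $S$ and is orthogonal to the rows of $F$. By Cauchy–Binet, $\sum_S(f_S^Tx)^2=\|\Pi x\|^2$. Hence $\sum_Sf_Sf_S^T=\Pi$, and
$$\sum_S\|Pf_S\|^2=\operatorname{tr}(P\Pi)=s.$$
Choose $f=f_S$ with probability $\|Pf_S\|^2/s$.

On the range of $P$, the update is the orthogonal projection that removes the direction $Pf$. A tail row $z$ becomes $z'=z-(z^Tf)y$, which is orthogonal to the new range. Since $z\perp y$,
$$\mathbb E\|z'\|^2=\|z\|^2+\mathbb E\frac{(z^Tf)^2}{\|Pf\|^2}\le\|z\|^2+\frac{z^T\Pi z}{s}.$$
For a protected row, $z^Tf=0$. ∎

To draw $S$ efficiently, pick $v$ uniformly from an orthonormal basis of the range of $P$. Then sample the determinantal process defined by the orthonormal rows $[F;v^T]$ [13].

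**Lemma 3 (The schedule).** *Algorithm 1 returns an encoder with surplus at most $\sum_{j\le q}\beta_j+4t(t+q)$ and*
$$\mathbb E\operatorname{err}(H)\le\sum_{j\le q}\frac{k}{\beta_j}\mu_j+\frac{5k}{t}\sum_{j>q}\mu_j .$$

*Proof.* Step 2 creates surplus at most $\sum_j\beta_j$. Tail row $j\le q$ is unprotected only in the rounds $s>\beta_j$. Its expected squared norm after step 2 is therefore at most
$$\mu_j\prod_{s=\beta_j+1}^k\Big(1+\frac1s\Big)=\mu_j\frac{k+1}{\beta_j+1}\le\frac{k\mu_j}{\beta_j}.$$
The tail rows $j>q$, which form a matrix $Z$, satisfy the same bound with $t$ in place of $\beta_j$.

For step 3, let the $t$ rows of $V$ be an orthonormal basis of the range of $P$. Let the rows of $F$ be an orthonormal basis for the span of the first $q$ tail rows. Then $U=[V;F]$ has $u\le t+q$ orthonormal rows.

The dual-set spectral–Frobenius lemma [5] gives a nonnegative diagonal matrix $D$, with at most $4u$ nonzeros, such that
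$$\sigma_u(UD)\ge\tfrac12,\qquad \|ZD\|_F\le\|Z\|_F .$$
(If $n\le4u$, take $D=I$.) The last $t$ features are the columns of $G=D(UD)^+[I_t;0]$. They satisfy $VG=I$, $FG=0$ and $\|ZG\|_F\le2\|Z\|_F$.

Now update $E\gets E-EGV$. The head rows vanish, and the first $q$ tail rows do not change. Since $ZV^T=0$, the remaining rows have total squared norm $\|Z\|_F^2+\|ZG\|_F^2\le5\|Z\|_F^2$. The third invariant still holds, so $\operatorname{err}(H)\le\|E\|_F^2$. ∎

**Lemma 4 (Spreading the nonzeros).** *If $r\ge3$ and $H$ has surplus at most $kr/10$, then $\operatorname{opt}_r(A)\le\operatorname{err}(H)$.*

*Proof.* Put $u=\lfloor r/3\rfloor\ge r/5$. Call a feature *heavy* if it has more than $u$ nonzeros, and *light* otherwise. Split a heavy feature $x$ with $n_x$ nonzeros as $x_0+\dots+x_p$, where each piece has at most $u$ nonzeros and $1\le p\le(n_x-1)/u$.

The numbers $p$ sum to at most $k/2$. In particular, at least $k/2$ features are light, so each heavy feature can be given its own light features $f_1,\dots,f_p$. For $\delta>0$, replace $x,f_1,\dots,f_p$ by
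$$\delta x_0+f_1,\qquad \delta x_i+f_{i+1}-f_i\quad(1\le i<p),\qquad \delta x_p-f_p .$$
Each of these vectors has at most $3u\le r$ nonzeros. Taking partial sums shows that they span the same space as $x$ and the vectors $f_i+\delta(x_0+\dots+x_{i-1})$.

The error depends only on the span of the features. It is also upper semicontinuous in $H$, being an infimum of continuous functions. Letting $\delta\to0$ proves the claim. ∎

**Proof of Theorem 2.** Put $r_0=r/200$, $m=\lfloor r_0\rfloor$ and $\Sigma=\sum_{j>m}\sqrt{\mu_j}$. For every $p\ge1$ we have $\sum_{j>m+p}\mu_j\le\Sigma^2/p$.

If $kr_0<1$, then $m=0$, and (1) gives error at most $\tau_k+k\Sigma^2\le\tau_k+200\Sigma^2/r$.

If $r_0\ge k$, apply Lemma 3 with $t=k$, $q=2m$ and all $\beta_j=k$. The surplus is at most $14kr_0$, and the expected error is at most $\tau_k+4\Sigma^2/m$.

Otherwise take $t=\lfloor\sqrt{kr_0}\rfloor\ge\max\{1,m\}$ and $q=m+t$. Put $\beta_j=k$ for $j\le m$, and
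$$\beta_j=\min\Big\{k,\ \max\big\{t,\lceil t^2\sqrt{\mu_j}/\Sigma\rceil\big\}\Big\}\qquad(m<j\le q),$$
reading $0/0$ as $0$. The surplus is at most $mk+3t^2+12t^2\le16kr_0$. For $m<j\le q$ we have $k\mu_j/\beta_j\le\mu_j+k\Sigma\sqrt{\mu_j}/t^2$. The expected error is therefore at most $\tau_k+6k\Sigma^2/t^2$, and $t^2\ge kr_0/4$.

In the last two cases, Lemma 4 completes the proof. ∎

### 2.3 A first stage of column selection

Algorithm 1 makes no use of the sizes of the top $k$ singular values. When these are moderate, a first stage of single columns caps the tail of the residual.

**Lemma 5.** *Let $1\le d\le k$, $\ell=k-\lfloor d/2\rfloor$ and $0\le w_1\le w_2\le\cdots$. There is a set $S$ of $k-d$ columns such that the numbers $\mu_j'=\sigma_{d+j}^2(A-A_SA_S^+A)$ satisfy*
$$\sum_jw_j\mu_j'\le\frac{72k}{d}\,\Theta,\qquad\text{where }\ \Theta=\sum_jw_j\min\{\mu_j,\gamma_\ell\}.$$

*Proof.* Draw an $\ell$-subset $J$ of $\{1,\dots,\rho\}$ with probability $\lambda_J/e_\ell$. By (2),
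$$\Pr(i\in J)\le\lambda_i/\phi_{\ell-1}\le\lambda_i/\gamma_\ell .$$
Treat the rows in $J$ as the head, and run $\ell$ rounds of Lemma 2 with nothing protected. Each feature is a single column. Let $B$ be the set of all $\ell$ columns, and $S$ the set of the first $k-d$.

Given $J$, the set $B$ has the determinantal distribution of the rows $v_i^T$, $i\in J$ [13]. By Cauchy–Binet, its unconditional law is volume sampling. The set $B\setminus S$ has $\lceil d/2\rceil$ elements, so Eckart–Young gives
$$\|A-A_BA_B^+A\|_F^2\ge(\lfloor d/2\rfloor+1)\mu_1'.$$
By (1) and (2), $\mathbb E\mu_1'\le4(k/d)\gamma_\ell$.

Let $E$ be the residual after $k-d$ rounds, and let $z_j$ be its row $k+j$. Whether or not $k+j\in J$, Lemma 2 gives
$$\mathbb E\|z_j\|^2\le\frac{\ell+1}{\lceil d/2\rceil+1}\,\mu_j\le\frac{2k}{d}\,\mu_j.$$

Fix $m\ge0$, and let $p$ count the elements of $J$ that exceed $k+m$. The rows of $E$ indexed by $J$ span at most $\ell-(k-d)$ dimensions. Exactly $k+m-\ell+p$ of the first $k+m$ indices lie outside $J$. So the first $k+m$ rows of $E$ have rank at most $d+m+p$. Since $A-A_SA_S^+A=(I-A_SA_S^+)E$, it follows that $\sum_{j>m+p}\mu'_j\le\sum_{j>m}\|z_j\|^2$. Therefore
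$$\sum_{j>m}\mu_j'\le\sum_{j>m}\big(\mu_1'\,\mathbf 1_{k+j\in J}+\|z_j\|^2\big)\qquad\text{for every }m\ge0 .$$

Let $m_0$ count the indices $j$ with $\mu_j\ge\gamma_\ell$. The weights are nondecreasing, so summation by parts over $m\ge m_0$ yields
$$\sum_jw_j\mu_j'\le\mu_1'\Big[\sum_{j\le m_0}w_j+\sum_{j>m_0}w_j\mathbf 1_{k+j\in J}\Big]+\sum_{j>m_0}w_j\|z_j\|^2 .$$
The bracket has mean at most $\Theta/\gamma_\ell$, and the last sum has mean at most $2(k/d)\Theta$. By Markov's inequality, with probability at least $1/4$ these two quantities and $\mu'_1$ are all at most four times their means. The right side is then at most $(64+8)(k/d)\Theta$. ∎

**Proof of Theorem 1(a).** We first show that, for any $1\le t\le k$, some encoder has surplus at most $15t^2$ and error at most $C\Psi_t$.

Let $j$ attain the minimum in $W_t$, and put $\Sigma=\sum_{j<i\le t}\sqrt{\mu_i}$. Let $d=\min\{k,\lceil t^2/j\rceil\}$, with $d=k$ if $j=0$. Then $d\ge t$. For $i\le t$ define, again reading $0/0$ as $0$,
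$$\beta_i=\begin{cases}d,& i\le2j,\\[2pt] \min\big\{d,\ \max\{t,\lceil t^2\sqrt{\mu_i}/\Sigma\rceil\}\big\},& i>2j.\end{cases}$$
This schedule is nonincreasing, and its sum is at most $7t^2$. For $2j<i\le t$ we have $j\sqrt{\mu_i}\le\Sigma$. Hence $\beta_i\ge\min\{k,t^2\sqrt{\mu_i}/\Sigma\}$ for these $i$.

Take $k-d$ columns from Lemma 5, using $w_i=d/\beta_i$ for $i\le t$ and $w_i=5d/t$ for $i>t$. Then apply Lemma 3 to $A-A_SA_S^+A$, with target rank $d$ and $q=t$. The error of these $d$ features on that matrix equals the error of all $k$ features on $A$. The surplus is at most $15t^2$, and some outcome has
$$\operatorname{err}(H)\le72\Big(\frac{2jk}{d}\min\{\mu_1,\gamma_\ell\}+\tau_k+\frac{k\Sigma^2}{t^2}+\frac{5k}{t}\tau_{k+t}\Big).$$

We claim that $\min\{\mu_1,\gamma_\ell\}\le\gamma$, where $\gamma=4dh/k+2\tau_{k+t}/d$. Indeed, if $\mu_1>\gamma$, then (3) gives $a(\gamma)\ge2d$, while $b(\gamma)\le t+\tau_{k+t}/\gamma\le3d/2$. The effective dimension at $\gamma$ is then at most $k-d/2\le\ell$, so $\gamma_\ell\le\gamma$.

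Since $j\le t\le d$, we conclude that
$$\operatorname{err}(H)\le C\Big(\tau_k+W_t+\frac kt\tau_{k+t}\Big). \tag{4}$$

Now use Lemma 1 with $M=t$. By (iii), $kg\le32\Psi_t$. If $\tau_{k+t}\le3tg$, then (4) is at most $C\Psi_t$. Otherwise (i) gives $\gamma_k\le3g$. In that case volume sampling of $k$ columns has surplus zero and expected error at most $(k+1)\gamma_k\le C\Psi_t$.

Finally, let $t=\lceil\sqrt{kr}\,\rceil$. If $kr<150$, the theorem follows from (1). Otherwise apply the above with $t_0=\lfloor\sqrt{kr/150}\rfloor$, so that the surplus is at most $kr/10$. The ratio $t/t_0$ is bounded, so Lemma 4 and Lemma 1(iv) give $\operatorname{opt}_r(A)\le C\Psi_{t_0}\le C\Psi_t$. ∎

## 3 Proof of Theorem 1(b)

We rotate the spectrum at random. Small circuits produce few essentially different subspaces, and each of them is very unlikely to do well.

We start with two reductions.

First, we may keep only the largest $n$ singular values, for any $k<n\le\rho$. Given a hard $n\times n$ matrix $A'$ for these, take $A=A'\oplus\operatorname{diag}(\sigma_{n+1},\dots,\sigma_\rho)$. The error of $H$ on $A$ is at least the error of its first $n$ rows on $A'$.

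Second, we may assume that $H$ has rank $k$, provided we allow $2kr$ wires. Indeed, adding $\delta[I_k;0]$ costs $k$ wires, gives rank $k$ for small $\delta\neq0$, and the error is upper semicontinuous. If some outputs have outgoing wires, first copy the outputs to new nodes, which costs another $k$ wires.

Call an encoder *admissible* if it has rank $k$ and is computed with at most $2kr$ wires. Let $K=A^TA$, which is now an $n\times n$ positive definite matrix. If $N$ is an orthonormal basis of $\operatorname{range}(H)^\perp$, then
$$\operatorname{err}(H)=\operatorname{tr}\big(K-KH(H^TKH)^{-1}H^TK\big)=\operatorname{tr}\,(N^TK^{-1}N)^{-1}. \tag{5}$$
The second equality holds because $K^{1/2}H$ and $K^{-1/2}N$ span orthogonal complements.

**Lemma 6 (A small net).** *Let $T=C_0kr\ln\rho$, for a suitable absolute constant $C_0\ge1$. There is a set $\mathcal N$ of at most $e^T$ matrices with orthonormal columns that has the following property. For every admissible $H$, some orthonormal basis $N$ of $\operatorname{range}(H)^\perp$ and some $N_0\in\mathcal N$ satisfy $\|N-N_0\|_F\le1/\rho$.*

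*Proof.* Put $w=2kr\le2\rho^2$. There are at most $(6\rho^2)^{2w}$ wiring diagrams. Let $\omega(H)$ be the vector of $k\times k$ minors of $H$.

By the Lindström–Gessel–Viennot lemma [17], each minor is a signed sum of weight products over systems of vertex-disjoint paths. It therefore has degree at most one in each weight. So for a fixed diagram, $\omega(H)^{\otimes p}$ is a vector-valued polynomial with at most $(p+1)^w$ monomials. Over all diagrams, these tensors lie in a space of dimension at most
$$L=(6\rho^2)^{2w}(p+1)^w.$$
Take $p=C\rho^5$, with $C$ a large enough integer that $e^{-p/(2\rho^2)}<1/L$. Then $\ln L\le T$ for suitable $C_0$.

Suppose the ranges of two encoders have principal angles $\theta_i$. Their orthogonal complements have the same nonzero angles. The least squared Frobenius distance between orthonormal bases of the complements is thus $2\sum_i(1-\cos\theta_i)$. If this exceeds $\rho^{-2}$, the normalized vectors $\omega$ have inner product of absolute value
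$$\prod_i\cos\theta_i\le e^{-1/(2\rho^2)}.$$

For $L+1$ encoders that are pairwise this far apart, the normalized tensor powers would have a strictly diagonally dominant Gram matrix. They would then be linearly independent, which is impossible. A maximal separated family gives $\mathcal N$. ∎

Set $M=\lceil C_1t\ln\rho\rceil$, where $C_1$ is a sufficiently large absolute constant.

We have $\gamma_{k+t}\le\tau_k/t$, because $b(\gamma)\le\tau_k/\gamma$. We also have $W_t\le(k/t)\tau_k$, by Cauchy–Schwarz. If $M>k$, it follows that $\Psi_t\le3(M/t)\tau_k$, and every matrix with the given spectrum satisfies (b). From now on we assume $M\le k$.

**Lemma 7.** *For some matrix with the given spectrum, every circuit with at most $kr$ wires has error at least $ck\gamma_{k+M}$.*

*Proof.* We may assume $k+M<\rho$. Put $\phi=\phi_{k+M-1}\ge\gamma_{k+M}$, and discard the eigenvalues smaller than $\phi/(2\rho)$. This lowers $e_{k+M}$ by at most $(\phi/2)e_{k+M-1}=e_{k+M}/2$. So at least $k+M$ eigenvalues remain, and the new value of $\phi_{k+M-1}$ is at least $\phi/2$.

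Let $\Lambda$ be the diagonal matrix of the remaining eigenvalues. In the rest of the proof, $e_s$ and $\phi_s$ refer to $\Lambda$. Take $K=O^T\Lambda O$, with $O$ uniform in $SO(n)$.

For a fixed encoder of rank $k$, the error is distributed as $\operatorname{tr}R$, where
$$R=\Lambda-\Lambda G(G^T\Lambda G)^{-1}G^T\Lambda$$
and $G$ is an $n\times k$ standard Gaussian matrix. Write $G_J$ for the rows of $G$ in $J$. The determinant lemma and Cauchy–Binet give
$$\det(I+xR)\det(G^T\Lambda G)=\det(I+x\Lambda)\det\big(G^T\Lambda(I+x\Lambda)^{-1}G\big)=\sum_{|J|=k}\lambda_J\det(G_J)^2\prod_{i\notin J}(1+x\lambda_i).$$
Let $e_M(R)$ be the coefficient of $x^M$ in $\det(I+xR)$. Comparing coefficients, we find
$$e_M(R)=\frac{\sum_{|I|=k+M}\lambda_I\det(G_I^TG_I)}{\sum_{|J|=k}\lambda_J\det(G_J)^2}.$$

The numerator has mean $e_{k+M}(k+M)!/M!$, and the denominator has mean $e_k\,k!$. Let $Y_1$ and $Y_2$ be the numerator and the denominator divided by their means. The sequence $\phi_s$ is nonincreasing by (2), so
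$$(\operatorname{tr}R)^M\ge M!\,e_M(R)=\frac{Y_1}{Y_2}\prod_{s=k}^{k+M-1}(s+1)\phi_s\ge\frac{Y_1}{Y_2}\Big(\frac{k\phi}{2}\Big)^M. \tag{6}$$

Let $\xi_i$ be independent variables distributed as $\chi_i^2/i$. By Gram–Schmidt, $Y_1$ is a convex combination of variables distributed as $\xi_{M+1}\cdots\xi_{M+k}$. Likewise, $Y_2$ is a convex combination of variables distributed as $\xi_1\cdots\xi_k$. For a positive integer $p$,
$$\mathbb E\xi_i^p=\prod_{l<p}\Big(1+\frac{2l}{i}\Big)\le e^{p^2/i},\qquad \mathbb E\xi_i^{-p}=\prod_{l=1}^p\Big(1-\frac{2l}{i}\Big)^{-1}\le e^{4p^2/i},$$
where the second bound requires $p\le i/4$.

Put $\kappa=1+\ln k$ and $p=\lfloor M/(8\kappa)\rfloor\ge1$. By Jensen's inequality, both $\mathbb EY_1^{-p}$ and $\mathbb EY_2^p$ are at most $e^{4p^2\kappa}$. By Markov's inequality, each of the events $Y_1\le e^{-M}$ and $Y_2\ge e^M$ has probability at most $e^{-pM/2}$. Hence (6) gives
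$$\Pr\Big(\operatorname{tr}R<\frac{k\phi}{2e^2}\Big)\le2e^{-M^2/(32\kappa)}<e^{-T}.$$
So for some $O$, every $N_0\in\mathcal N$ satisfies $\operatorname{tr}(N_0^TK^{-1}N_0)^{-1}\ge k\phi/(2e^2)$.

Now let $\|N-N_0\|_F\le1/\rho$. Since $\|K^{-1}\|\le2\rho/\phi$,
$$N^TK^{-1}N\preceq2N_0^TK^{-1}N_0+\frac{4}{k\phi}I .$$
If $x_i$ are the eigenvalues of $(N_0^TK^{-1}N_0)^{-1}$, then (5) gives
$$\operatorname{err}(H)\ge\frac14\sum_i\min\Big\{x_i,\frac{k\phi}2\Big\}\ge\frac14\min\Big\{\sum_ix_i,\frac{k\phi}2\Big\}\ge ck\phi .\qquad∎$$

**Lemma 8.** *Let $X$ be as in Lemma 1. For some matrix with the given spectrum, every circuit with at most $kr$ wires has error at least $c\,(X+(t/M)W_t)$.*

*Proof.* Keep the largest $n=k+m$ eigenvalues, where $m=\min\{M,\rho-k\}\le k$. Again take $K=O^T\Lambda O$.

We first describe a typical subspace. An $n\times m$ standard Gaussian matrix factors as $G=QS$, where $Q$ is uniform among matrices with orthonormal columns and $S=(G^TG)^{1/2}$ is independent of $Q$. By rotation invariance, $\mathbb ES=\alpha I$ for some $\alpha$. For any fixed matrix $D$, the standard Gaussian estimates [18, 19] are
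$$\alpha\ge\mathbb E\sigma_{\min}(G)\ge\sqrt n-\sqrt m,\qquad \mathbb E\|DG\|\le\|D\|_F+\sqrt m\,\|D\|.$$
Jensen's inequality now gives $\mathbb E\|DQ\|\le3(\|D\|_F+\sqrt M\|D\|)/\sqrt k$.

Let $Q_1$ be the first $k$ rows of $Q$, let $Q_2$ be the other rows, and let $\Lambda_1=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$. With probability at least $1/2$,
$$\|\Lambda_1^{-1/2}Q_1\|^2\le C\Big(\frac1h+\frac{M}{k\lambda_k}\Big),\qquad\|Q_2\|^2\le\frac{CM}{k}. \tag{7}$$

We next use concentration on $SO(n)$ [20]: if a set has measure at least $1/2$, the points within Frobenius distance $u$ of it have measure at least $1-2e^{-cnu^2}$. For each $N_0\in\mathcal N$, apply this with $u^2=CT/k$ to the set of $O$ for which $ON_0$ satisfies (7). A union bound and Lemma 6 give a single $O$ with the following property. For every admissible $H$, some orthonormal basis $N$ of $\operatorname{range}(H)^\perp$ satisfies
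$$ON=Q+\Delta,\qquad Q\text{ obeys (7)},\qquad k\|\Delta\|_F^2\le CT\le Mt/2 .$$

The common kernel of rows $k+j+1,\dots,k+m$ of $ON$ has dimension at least $j$. We can therefore choose an orthonormal basis $x_1,\dots,x_m$ of $\mathbb R^m$ with $x_j$ in the $j$th kernel. Put $\eta_j=k\|\Delta x_j\|^2$, and $\eta_j=0$ for $j>m$. Then $\sum_j\eta_j\le Mt/2$.

The vector $ONx_j$ is supported on coordinates whose eigenvalues are at least $\mu_j$. So (7) gives
$$x_j^TN^TK^{-1}Nx_j\le C\Big(\frac1h+\frac{M+\eta_j}{k\mu_j}\Big).$$
For a positive definite matrix $B$ and a unit vector $x$, we have $x^TB^{-1}x\ge1/(x^TBx)$. Hence (5) yields
$$\operatorname{err}(H)\ge c\sum_{j\le M}\min\Big\{h,\ \frac{k\mu_j}{M+\eta_j}\Big\}. \tag{8}$$

At most $t/2$ indices have $\eta_j>M$. Since $\mu_j$ is nonincreasing, the sum in (8) is at least $X/2$.

For the other bound, let $I$ be the set of $j\le t$ at which the minimum in (8) equals $h$. We have $\sum_{j\le t}(M+\eta_j)\le2Mt$. By Cauchy–Schwarz, the sum in (8) is at least
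$$|I|h+\frac{k}{2Mt}\Big(\sum_{j\le t,\ j\notin I}\sqrt{\mu_j}\Big)^2\ge|I|h+\frac{k}{2Mt}\Big(\sum_{|I|<j\le t}\sqrt{\mu_j}\Big)^2\ge\frac{t}{2M}W_t .\qquad∎$$

**Proof of Theorem 1(b).** By Lemma 1(ii),
$$\Psi_t\le\tau_k+\frac{8M}{t}\big(k\gamma_{k+M}+2X\big)+W_t\le\frac{CM}{t}\max\Big\{\tau_k,\ k\gamma_{k+M},\ X+\frac tMW_t\Big\}.$$
Each quantity in the maximum is, up to a constant, a lower bound on the error for some matrix with the given spectrum. This follows from Eckart–Young, Lemma 7 and Lemma 8, respectively. Choose the matrix that belongs to the largest of the three. Since $M/t\le C\ln\rho$, the theorem follows. ∎

Inequality (8) explains why the two bounds meet. Every small circuit implicitly divides a budget $\eta_j$ among the tail directions, and it is charged for that division in the same way as Algorithm 1 is charged for its schedule $\beta_j$.

## 4 Conclusion

For $3\le r\le k$, the spectral cost $\Psi_t$ determines the worst-case error of sparse PCA for every spectrum, to within a factor $O(\log\rho)$. Adaptive sampling attains this error with a schedule proportional to the discarded singular values, and circuits of the same size cannot do substantially better.

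We have not determined the error more finely than this logarithmic factor. The bounds on the sparsity of each feature require $r\ge3$, and we do not control the conditioning of the loadings. For $r>k$ the error is already within a constant of PCA, and the natural question concerns its excess over $\tau_k$. Theorem 2 bounds that excess from above, but we have no matching formula for every spectrum.
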